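# Kernelized Bandits with Distributed Biased Feedback: The Optimal Tradeoff among Regret, Users, and Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernelized bandits in which the agent learns a population reward from the biased feedback of sampled users. Li, Zhou, and Ji obtained regret $\tilde O(T^{1-\alpha/2}+\sqrt{\gamma_TT})$ for this problem with $O(T^\alpha)$ users and $O(\gamma_TT^\alpha)$ communicated real numbers, and asked for tight bounds. We determine the minimax regret with $N$ users and $C$ bits, for general kernels and all $T,N,C$, up to logarithmic factors. For the Matérn-$\nu$ kernel on $[0,1]^d$, it is
$$\tilde\Theta\Big(1+T^{1-\nu/d}+TN^{-1/2}+TC^{-\min\{1/2,\,\nu/d\}}+T(CT)^{-\nu/(2\nu+2d)}\Big).$$
In particular, $\sqrt{\gamma_TT}$ is not a lower bound in this model. For the squared exponential kernel and sufficiently smooth Matérn kernels, the regret with $T^\alpha$ users, $0<\alpha<2$, is $\Theta(T^{1-\alpha/2})$ with no logarithmic gap, and $T^\alpha$ bits in total suffice. The upper bounds are attained by *multilevel residual elimination* (MRE), which collects coarse information from many users and fine corrections from few. The lower bounds allow adaptive phases and arbitrary messages.

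## 1 Introduction

Many sequential decisions, such as setting a price or configuring a cellular network, affect a whole population. The decision maker cares about the average effect but can only consult individuals, each with her own preferences. Li, Zhou, and Ji [LZJ23] modeled this as *kernelized bandits with distributed biased feedback*. The population reward $f$ lies in a reproducing kernel Hilbert space (RKHS), and each user's reward is a Gaussian process (GP) with mean $f$.

Their main theorem [LZJ23, Theorem 5.1] states that, on a finite decision set $\mathcal D$, their algorithm DPBE has expected regret
$$O\Big(T^{1-\alpha/2}\sqrt{\log(|\mathcal D|T)}+\sqrt{\gamma_TT}+\sqrt{\gamma_TT^{1-\alpha}\log(|\mathcal D|T)}\Big),\tag{1}$$
where $\gamma_T$ is the maximum information gain. DPBE samples $O(T^\alpha)$ users, who send $O(\gamma_TT^\alpha)$ real numbers. The authors left open the problem of finding upper and lower bounds that capture the effect of user sampling.

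We solve this problem up to logarithmic factors, and we do the same for communication. Our contributions are as follows.

- We design MRE, whose guarantee is never worse than (1) in regret, users, or communication. For every Matérn kernel and every $\alpha>0$, it improves either the regret or the communication by a power of $T$.
- We characterize the minimax regret for general kernels through one sequence: the largest value that the smallest eigenvalue of an $m\times m$ kernel matrix can take. The regret is a sum of three terms, one each for the horizon, the users, and the bits.
- For the Matérn and squared exponential (SE) kernels, we give explicit rates. These are tight up to constants in broad regimes.

## 2 Related Work

**Kernelized bandits.** With one unbiased observation per round, elimination based on maximum variance reduction attains regret $\tilde O(\sqrt{\gamma_TT})$ [LS22]. This is nearly optimal for the SE and Matérn kernels [SBC17], and for general kernels by a recent result of Ma and Scarlett [MS26]. Iwazaki and Takeno [IT25] analyzed elimination with small regularization and obtained noise-free regret $\tilde O(1+T^{1-\nu/d})$ for Matérn kernels with $\nu>1/2$. Our horizon term has this order. These works have no user bias or communication constraint.

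**Distributed bandits.** The closest work is [LZJ23], along with its linear predecessor [LZJ22]. We are not aware of a later improvement of (1). Communication-efficient linear and kernel bandits are studied in [SZ23, PSZ25], where all agents observe the same reward function. Randomized rounding with short variable-length codes was used for bandits in [HYF22].

**Estimation from distributed data.** Cai and Yuan [CY11] showed that the error in estimating a mean curve from a common design is a parametric term plus a discretization term. Our first two terms are a bandit counterpart. Rates with several communication regimes are known in nonparametric regression [ZL18, CW22]. Our communication lower bound follows the hide-and-seek idea of [Sha14, BGM+16], and our Matérn instances are the bump functions of [Bul11].

**Multilevel methods and experimental design.** MRE takes its allocation of samples across levels from multilevel Monte Carlo [Hei01, Gil08], and residual correction from multiscale kernel approximation [FI96]. Its design step is an exchange method for determinant maximization [Fed72], which we analyze by restricted invertibility [BT87, SS12]. Determinant-maximizing designs were recently used for noise-free uniform recovery in [NU26].

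## 3 Preliminaries

**Notation.** We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on the parameters $B$ and $\sigma$ below. In lower bounds, $c$ may also depend on $\Delta$. For a named kernel, it may depend on the dimension and the kernel parameters. We use the sub-Gaussian norm $\|Y\|_{\rm sg}=\inf\{t>0:\mathbb Ee^{Y^2/t^2}\le2\}$.

### 3.1 Problem Setting

Let $k$ be a positive semidefinite kernel on a domain $\mathcal X$, scaled so that $\sup_xk(x,x)=1$. Let $\mathcal H_k$ be its RKHS, and put
$$\varphi(x)=k(x,\cdot),\qquad \rho(x,x')=\|\varphi(x)-\varphi(x')\|_k,\qquad \Delta=\sup_{x,x'}\rho(x,x').$$
We assume $\Delta>0$, since otherwise all actions are optimal. In round $t$, the agent plays $x_t$ from a finite set $\mathcal D\subseteq\mathcal X$. Its regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal D}f(x)-f(x_t)\Big).$$
The first three assumptions are those of [LZJ23].

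**Assumption 1.** The global reward satisfies $\|f\|_k\le B$.

**Assumption 2.** Sampled users have independent local rewards $f_u\sim\mathcal{GP}(f,k)$.

**Assumption 3.** User $u$ observes $y_{u,t}=f_u(x_t)+\eta_{u,t}$, with independent noise $\eta_{u,t}\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.

**Assumption 4.** For each integer $j\ge1$, the domain $\mathcal X$ is covered by at most $e^{h_j}$ sets of $\rho$-diameter at most $2^{-j}$. Here $h_j=a_0+a_1j$, with $a_0\ge1$ and $a_1\ge0$.

Assumption 4 is no restriction in the setting of [LZJ23]: take $\mathcal X=\mathcal D$ and $h_j=1+\log|\mathcal D|$. For the SE and Matérn kernels on $[0,1]^d$, it holds with $h_j=O(j)$, so our bounds for them do not depend on $|\mathcal D|$.

### 3.2 Learning with Communication

Time is divided into phases. The agent fixes the length and actions of a phase when it starts. When it ends, the agent samples fresh users, and each sends one message computed from her observations in that phase.

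A message is a nonempty word of a prefix-free binary code. The code, the possibly randomized encoder, and the decision to sample another user may depend on all earlier messages and on the agent's random seed. As in the cost formula of [LZJ23], only messages from users are charged.

An algorithm has *budget* $(N,C)$ if, for every admissible $f$, it uses at most $N$ users and $C$ bits in expectation. Here $N$ and $C$ are positive integers, and $C=\infty$ is allowed. The minimax regret is
$$\mathcal R(T,N,C)=\sup_{\mathcal D\subseteq\mathcal X\text{ finite}}\ \inf_{\text{algorithms with budget }(N,C)}\ \sup_{\|f\|_k\le B}\mathbb E[R(T)].$$

### 3.3 Posterior Variance and Kernel Complexity

For a finite set $X$, let $K_X$ be its kernel matrix and $k_X(x)=(k(x,z))_{z\in X}$. The posterior variance with regularizer $\lambda$ is
$$\Sigma^2_{X,\lambda}(x)=k(x,x)-k_X(x)^\top(K_X+\lambda I)^{-1}k_X(x).$$
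We measure the complexity of the kernel by
$$b_m=\sup_{X\subseteq\mathcal X,\ |X|=m}\lambda_{\min}(K_X)^{1/2},\qquad m_j=\#\{m\ge1:b_m\ge2^{-j}/3\},$$
with $b_m=0$ for $m>|\mathcal X|$. Thus $b_m$ is the largest scale at which some $m$ actions behave like independent arms.

Eigenvalue interlacing gives $1=b_1\ge b_2\ge\cdots$. Each $m_j$ is finite by Assumption 4, because $K_X\succeq b^2I$ forces the points of $X$ to be $\sqrt2\,b$ apart in $\rho$.

## 4 Algorithm Design

### 4.1 New Challenges and Main Ideas

**(i) How can the regret fall below $\sqrt{\gamma_TT}$?** DPBE regularizes at the noise level of one user, although averaging over users reduces the noise. We regularize at the desired accuracy instead. The resulting designs must have few points and must not amplify noise. We obtain them by adding points of large variance and removing redundant ones.

**(ii) How can we avoid paying for the whole design at every user?** Averaging out the bias requires many users, while resolving $f$ requires many points. However, the bias has the same kernel as $f$. Once a user subtracts her own coarse fit, little of her bias remains. Fine corrections can therefore be collected from fewer users.

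**(iii) How many bits does a report need?** We round each residual at the scale of its standard deviation. This introduces no bias, increases the error by a constant factor, and costs $O(1)$ bits per coordinate in expectation.

### 4.2 Multilevel Residual Elimination (MRE)

**Procedure Design$(A,\lambda)$.** Start with $X=\emptyset$. Apply the following moves until neither is possible, and return $X$.

- Add a point $x\in A\setminus X$ with $\Sigma^2_{X,\lambda}(x)>3\lambda$.
- Remove a point $z\in X$ with $\Sigma^2_{X\setminus\{z\},\lambda}(z)<\lambda$.

For a design $X_j$ at level $j$ and data $y\in\mathbb R^{X_j}$, define the fit
$$(G_jy)(x)=k_{X_j}(x)^\top(K_{X_j}+4^{-j}I)^{-1}y.$$
If $X_j$ is empty, set $G_j=0$.

MRE runs for $L$ epochs, and epoch $l$ uses the levels $j=1,\dots,l$. With $M_j=\sum_{i\le j}|X_i|$, its parameters are
$$p_{l,j}=\min\{j,\,l-j+1\}^{-2},\qquad T_l=3^{-(L-l)}T,\qquad \tau_{l,j}=\Big\lceil2^{(l-j)/2}+\frac{p_{l,j}T_l}{M_j}\Big\rceil,$$
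$$s_{l,j}^2=4^{-j}+\frac{\sigma^2}{\tau_{l,j}},\qquad n_{l,j}=\Big\lceil\frac{4^l(L-l+1)h_js_{l,j}^2}{p_{l,j}^2}\Big\rceil,\qquad w_l=2(B+c_1)2^{-l},$$
where $c_1$ is the absolute constant in Lemma B.3. Note that $\sum_{j\le l}p_{l,j}\le4$.

**Algorithm 1 (MRE).** The input is an integer $L\ge1$. Set $\mathcal D_1=\mathcal D$, and stop once $T$ rounds have been played. For $l=1,\dots,L$:

1. **Action selection.** Compute $X_j=\text{Design}(\mathcal D_l,4^{-j})$ for $j\le l$.

2. **Feedback collection.** For each $j\le l$ with $X_j\ne\emptyset$, run the following phase.
   - For each $i\le j$, play every point of $X_i$ for $\tau_{l,j}$ rounds. Then sample $n_{l,j}$ users.
   - Each user forms her average observations $y_i\in\mathbb R^{X_i}$. Starting from $F_0=0$, she computes
   $$r_i=y_i-F_{i-1}|_{X_i},\qquad F_i=F_{i-1}+G_ir_i,\qquad i=1,\dots,j.$$
   - She rounds each coordinate of $r_j/s_{l,j}$ to an adjacent integer, independently and without bias. She sends each resulting integer $q$ as a sign followed by $|q|$ in unary, using $|q|+2$ bits.
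   - The agent averages the integer vectors and multiplies by $s_{l,j}$ to obtain $\hat r_j$.

3. **Action elimination.** Set $\hat f_l=\sum_{j\le l}G_j\hat r_j$ and
$$\mathcal D_{l+1}=\Big\{x\in\mathcal D_l:\hat f_l(x)\ge\max_{\mathcal D_l}\hat f_l-2w_l\Big\}.$$

After epoch $L$, play any action of $\mathcal D_{L+1}$ in all remaining rounds.

All users in a phase apply the same randomized encoder, and each user participates once.

## 5 Main Results

We first state the guarantee for an arbitrary number of epochs.

**Theorem 5.1 (Regret and cost of MRE).** Let $v_j=j^7h_j(4^{-j}+m_j/T)$. Under Assumptions 1–4, MRE satisfies
$$\mathbb E[R(T)]\lesssim T2^{-L}+\sum_{m=1}^Tb_m.$$
Its resources satisfy
$$\#\text{users}\lesssim4^L\min\Big\{h_L,\ \sum_{j\le L}v_j\Big\},\qquad \#\text{integers sent}+\mathbb E[\#\text{bits}]\lesssim4^L\sum_{j\le L}m_jv_j.$$
No user sends more than $15m_L$ integers, and each integer costs $O(1)$ bits in expectation.

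The effect of communication is described by
$$\Psi(T,C)=\sup_{m\ge1}\ \min\Big\{b_m,\ \sqrt{\frac mC\Big(b_m^2+\frac mT\Big)}\Big\}.$$

**Theorem 5.2 (Minimax regret).** Let $J=\lceil\log_2(2T)\rceil$. Under Assumptions 1–4, for all $T,N,C$,
$$\mathcal R(T,N,C)\lesssim\sum_{m=1}^Tb_m+\sqrt{h_J}\,\frac T{\sqrt N}+J^4\sqrt{h_J}\;T\,\Psi(T,C),\tag{2}$$
$$\mathcal R(T,N,C)\gtrsim\max_{m\le T}mb_m+\frac T{\sqrt{\min\{N,C\}}}+\frac{T\,\Psi(T,C)}{\sqrt J}.\tag{3}$$

Since $\sum_{m\le T}b_m\le(1+\log T)\max_{m\le T}mb_m$, the two bounds differ by a factor $O(J^{9/2}\sqrt{h_J})$. Appendix C proves Theorem 5.1 and (2), and Appendix D proves (3). The following corollaries are proved in Appendix E.

**Corollary 5.3 (Comparison with DPBE).** For every kernel and every finite $\mathcal D$, regret
$$O\Big(T^{1-\alpha/2}\sqrt{1+\log|\mathcal D|}+\sqrt{\gamma_TT}\Big)$$
is attainable with at most $\lceil T^\alpha\rceil$ users, $O(\gamma_TT^\alpha)$ integers, and $O(\gamma_TT^\alpha)$ expected bits.

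**Corollary 5.4 (Matérn and SE kernels).** Let $\mathcal X=[0,1]^d$.

(a) For the Matérn kernel with any $\nu>0$, up to powers of $\log(2T)$,
$$\mathcal R(T,N,C)\asymp1+T^{1-\nu/d}+TN^{-1/2}+TC^{-\min\{1/2,\,\nu/d\}}+T(CT)^{-\nu/(2\nu+2d)}.$$

In (b) and (c), fix $\alpha\in(0,2)$, put $N=\lceil T^\alpha\rceil$, and let $T\to\infty$.

(b) For the Matérn kernel with $\alpha\ne2\nu/d$,
$$\mathcal R(T,N,\infty)=\Theta\big(T^{1-\min\{\alpha/2,\,\nu/d\}}\big).$$

(c) For the SE kernel, and for the Matérn kernel with $\nu>d\max\{1/2,\alpha\}$,
$$\mathcal R(T,N,C)=\Theta(T^{1-\alpha/2})\qquad\text{for every }C\ge N.$$

**Remark 5.5 (The standard lower bound does not apply).** Remark 5.4 of [LZJ23] asserts that lower bounds for standard kernelized bandits carry over to this model, so that DPBE is nearly optimal for $\alpha\ge1$. Corollary 5.4 shows that this is not the case. A single round is observed by many users, each with independent noise.

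**Remark 5.6 (Decision sets).** The upper bounds hold on every $\mathcal D$. For a general kernel, (3) concerns the hardest $\mathcal D\subseteq\mathcal X$. For Matérn kernels, it holds on every $\mathcal D$ containing the uniform grid with $\lceil T^{1/d}\rceil+1$ points per axis.

## 6 Comparison with the State of the Art

For Matérn kernels, $\gamma_T=\Theta(T^{d/(2\nu+d)})$ [JAT26]. Give MRE the same number of users as DPBE. Corollary 5.4(a) then yields two cases.

- If $\alpha>2\nu/(2\nu+d)$, MRE with $\gamma_TT^\alpha$ bits has polynomially smaller regret than (1).
- If $\alpha\le2\nu/(2\nu+d)$, the exponent in (1) is optimal. MRE attains it with $T^\beta$ bits, where $\beta=\max\{\alpha,\ \alpha d/(2\nu),\ \alpha(\nu+d)/\nu-1\}$. This is strictly less than the exponent $\alpha+d/(2\nu+d)$ of DPBE.

The table shows the guarantees for $\nu=3/2$ and $d=3$, without logarithmic factors. Each MRE regret is optimal for its budget.

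| Algorithm | Users | Communication | Regret |
|---|---|---|---|
| DPBE | $T^{0.5}$ | $T$ reals | $T^{0.75}$ |
| MRE | $T^{0.5}$ | $T^{0.5}$ bits | $T^{0.75}$ |
| DPBE | $T^{0.9}$ | $T^{1.4}$ reals | $T^{0.75}$ |
| MRE | $T^{0.9}$ | $T^{1.4}$ bits | $T^{0.6}$ |
| MRE | $T^{0.9}$ | $T^{1.7}$ bits | $T^{0.55}$ |

One could instead try to combine DPBE with the small regularizers of [IT25]. For per-round regret $\varepsilon\ge T^{-\nu/d}$, about $\varepsilon^{-2}$ users would each report about $\varepsilon^{-d/\nu}$ values, so the cost would be the product of these two numbers. Corollary 5.4(a) shows that the optimal cost has order $\varepsilon^{-2}+\varepsilon^{-d/\nu}+\varepsilon^{-2-2d/\nu}/T$, up to logarithmic factors.

## 7 Conclusion

We determined how the regret of kernelized bandits with distributed biased feedback depends on the horizon, the number of users, and the number of bits. Collecting residuals at several resolutions attains the optimal tradeoff up to logarithmic factors, and up to constants in the regimes of Corollary 5.4(b) and (c).

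**Future work.** Logarithmic gaps remain in Theorem 5.2 and at the boundary $\alpha=2\nu/d$ of Corollary 5.4(b). We have not treated returning users, downlink costs, or differential privacy.

## Appendix A: Useful Results

### A.1 Two Known Theorems

**Lemma A.1 (Restricted invertibility; [SS12] with $\epsilon=1/2$).** Let $P\ne0$ be an $n\times n$ positive semidefinite matrix. It has a principal submatrix of order at least $\lfloor\operatorname{tr}P/(4\|P\|)\rfloor$ whose eigenvalues are all at least $\operatorname{tr}P/(4n)$.

**Lemma A.2 (Dudley's inequality; [Ver18, Theorem 8.1.6]).** Let $W$ be a process on a finite pseudometric space $(A,\delta)$ with $\|W(x)-W(x')\|_{\rm sg}\le\delta(x,x')$. Let $\mathcal N(u)$ be the covering number at radius $u$. Then, for an absolute constant $c$,
$$\Big\|\max_{x,x'}|W(x)-W(x')|\Big\|_{\rm sg}\le c\Big(\operatorname{diam}A+\int_0^\infty\sqrt{\log\mathcal N(u)}\,du\Big).$$

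### A.2 Formulation in Feature Space

Let $H=\operatorname{span}\varphi(\mathcal D)$. Projecting $f$ onto $H$ preserves its values on $\mathcal D$ and does not increase its norm. We may therefore take $f\in H$ and $f_u=f+\xi_u$, where $\xi_u$ is a standard Gaussian vector in the finite-dimensional space $H$.

Let $S_j:H\to\mathbb R^{X_j}$ be restriction to $X_j$, and let $\lambda=4^{-j}$. Then
$$G_j=S_j^*(S_jS_j^*+\lambda I)^{-1},\qquad Q_j:=I-G_jS_j=\lambda(S_j^*S_j+\lambda I)^{-1}.$$
The operator $Q_j$ is self-adjoint. The singular value decomposition of $S_j$ gives
$$\|Q_j\|\le1,\qquad\|G_j\|\le\sup_{t\ge0}\frac t{t^2+\lambda}=2^{j-1},\tag{4}$$
as well as $Q_j=Q_j^2+\lambda G_jG_j^*$. Hence
$$\Sigma^2_{X_j,\lambda}(x)=\langle\varphi(x),Q_j\varphi(x)\rangle=\|Q_j\varphi(x)\|^2+4^{-j}\|G_j^*\varphi(x)\|^2.\tag{5}$$

## Appendix B: Auxiliary Results for the Regret Analysis

### B.1 Size and Stability of the Designs

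**Lemma B.1.** Let $\lambda=4^{-j}$ and $A\subseteq\mathcal D$. Design$(A,\lambda)$ terminates, and its output satisfies $|X|\le15m_j$ and $\max_{x\in A}\Sigma^2_{X,\lambda}(x)\le3\lambda$.

*Proof.* Consider the potential $3^{-|X|}\det(I+K_X/\lambda)$. By the Schur complement formula, adding $x$ multiplies the determinant by $1+\Sigma^2_{X,\lambda}(x)/\lambda$. So an addition multiplies the potential by more than $4/3$, and a removal multiplies it by more than $3/2$. There are finitely many subsets, so the procedure stops. The variance bound holds outside $X$ by the stopping rule. It holds on $X$ because the variance there is at most $\lambda$.

Suppose $X\ne\emptyset$, and let $P=K_X(K_X+\lambda I)^{-1}$. Then $0\preceq P\preceq I$ and $\lambda P\preceq K_X$. Since no removal is possible,
$$P_{zz}=1-\frac\lambda{\lambda+\Sigma^2_{X\setminus\{z\},\lambda}(z)}\ge\frac12\qquad(z\in X).$$
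Lemma A.1 gives $X'\subseteq X$ with $|X'|\ge\lfloor|X|/8\rfloor$ and $K_{X'}\succeq(\lambda/8)I$. Since $\sqrt{\lambda/8}\ge2^{-j}/3$, we have $|X'|\le m_j$. Therefore $|X|\le8m_j+7\le15m_j$. ∎

### B.2 The Residual of One User

Fix a phase $(l,j)$ and condition on the history before epoch $l$. Put $\tau=\tau_{l,j}$ and $s_i^2=4^{-i}+\sigma^2/\tau$ for $0\le i\le j$. Then $s_j=s_{l,j}$ and $s_{j-1}\le2s_j$.

**Lemma B.2.** For a user in this phase, $e_i=f_u-F_i$ is Gaussian in $H$, with
$$\mathbb Ee_i=Q_i\cdots Q_1f,\qquad\operatorname{Cov}(e_i)\preceq4^is_i^2I.$$
For every $x\in\mathcal D_l$,
$$|\mathbb Ee_i(x)|\le\sqrt3B\,2^{-i},\qquad\operatorname{Var}e_i(x)\le3s_i^2.$$
Each integer she sends costs at most $4B+7$ bits in expectation.

*Proof.* The claims about $e_0=f+\xi_u$ are immediate. Write $y_i=S_if_u+\zeta_i$, where the $\zeta_i\sim\mathcal N(0,\sigma^2I/\tau)$ are independent. Then
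$$r_i=S_ie_{i-1}+\zeta_i,\qquad e_i=Q_ie_{i-1}-G_i\zeta_i.$$
This gives the formula for the mean. By (4),
$$\|\operatorname{Cov}(e_i)\|\le1+\frac{\sigma^2}\tau\sum_{a=1}^i4^{a-1}\le4^is_i^2.$$

For $i\ge1$,
$$e_i(x)=\langle e_{i-1},Q_i\varphi(x)\rangle-\langle\zeta_i,G_i^*\varphi(x)\rangle.$$
By (5) and Lemma B.1, its mean has magnitude at most $B\|Q_i\varphi(x)\|\le\sqrt3B2^{-i}$. Its variance is at most
$$4^is_i^2\big(\|Q_i\varphi(x)\|^2+4^{-i}\|G_i^*\varphi(x)\|^2\big)\le3s_i^2.$$

Finally, for $z\in X_j\subseteq\mathcal D_l$,
$$\mathbb E|r_j(z)|\le\sqrt3B\,2^{-(j-1)}+\sqrt3s_{j-1}+\sigma/\sqrt\tau\le(4B+5)s_j.$$
Unbiased rounding to adjacent integers preserves the expected absolute value, which gives the bound on bits. ∎

### B.3 Concentration of the Estimator

**Lemma B.3.** There is an absolute constant $c_1$ such that, conditionally on the history before epoch $l$,
$$\mathrm{err}_l:=\max_{\mathcal D_l}|\hat f_l-f|\le2B\,2^{-l}+Y_l,\qquad\text{where }\ \|Y_l\|_{\rm sg}\le\frac{c_12^{-l}}{\sqrt{L-l+1}}.$$

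*Proof.* All constants in this proof are absolute. In phase $(l,j)$, a user's rescaled report is $r_j+\omega$, where $\omega$ is the rounding error. Given $r_j$, the coordinates of $\omega$ are independent, centered, and bounded by $s_j$. Moreover,
$$G_j(r_j+\omega)=e_{j-1}-e_j+G_j\omega.$$
The means of the $e_i$ do not depend on $\tau$, and $Q_j=I$ at skipped levels. So the means telescope across phases:
$$\mathbb E\hat f_l=f-Q_l\cdots Q_1f.$$
By (4), (5), and Lemma B.1, this differs from $f$ by at most $\sqrt3B2^{-l}$ on $\mathcal D_l$.

We next bound the fluctuations. By Lemma B.2, the Gaussian function $e_{j-1}-e_j$ has standard deviation $O(s_j)$ at each $x\in\mathcal D_l$. Its increments have standard deviation $O(2^js_j\rho(x,x'))$. By Hoeffding's lemma, $G_j\omega$ obeys the same two bounds in sub-Gaussian norm, since $\|G_j^*\varphi(x)\|\le\sqrt3$ and $\|G_j^*\|\le2^{j-1}$.

Put $W_j=G_j\hat r_j-\mathbb EG_j\hat r_j$. Averaging over independent users gives, for $x,x'\in\mathcal D_l$,
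$$\|W_j(x)\|_{\rm sg}\le\frac{cs_j}{\sqrt{n_{l,j}}},\qquad\|W_j(x)-W_j(x')\|_{\rm sg}\le\frac{cs_j}{\sqrt{n_{l,j}}}\min\{1,2^j\rho(x,x')\}.$$
Since $h_{j+i}\le(1+i)h_j$, the entropy integral of $\min\{1,2^j\rho\}$ is at most $\sum_{i\ge1}2^{-i}\sqrt{h_{j+i}}=O(\sqrt{h_j})$. Lemma A.2 and the choice of $n_{l,j}$ yield
$$\Big\|\max_{\mathcal D_l}|W_j|\Big\|_{\rm sg}\le c's_{l,j}\sqrt{\frac{h_j}{n_{l,j}}}\le\frac{c'p_{l,j}2^{-l}}{\sqrt{L-l+1}}.$$
Take $Y_l=\sum_j\max_{\mathcal D_l}|W_j|$ and $c_1=4c'$. ∎

## Appendix C: Proofs of the Upper Bounds

### C.1 Proof of Theorem 5.1

For the analysis, let all $L$ epochs run to completion, and charge regret only in the first $T$ rounds.

**1) Quality of the active actions.** Let $O_l=\mathrm{err}_l\,\mathbf 1\{\mathrm{err}_l>w_l\}$. Lemma B.3 gives
$$\mathbb P[\mathrm{err}_l>w_l]\le2e^{-4(L-l+1)},\qquad\mathbb E[\mathrm{err}_l^2]\lesssim4^{-l}.$$
By the Cauchy–Schwarz inequality,
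$$\sum_{l\le L}\mathbb EO_l\lesssim\sum_{l\le L}2^{-l}e^{-2(L-l+1)}\lesssim2^{-L}.\tag{6}$$

Let $f_l^*=\max_{\mathcal D_l}f$. If $\mathrm{err}_l\le w_l$, a maximizer of $f$ on $\mathcal D_l$ survives. In every case, a maximizer of $\hat f_l$ survives. Hence $f_{l+1}^*\ge f_l^*-2O_l$.

Every $x\in\mathcal D_{l+1}$ also satisfies $f(x)\ge f_l^*-2w_l-2\,\mathrm{err}_l\ge f_l^*-4w_l-2O_l$. Therefore
$$\max_{\mathcal D}f-f(x)\le4w_l+2\sum_{i\le l}O_i\qquad(x\in\mathcal D_{l+1}).\tag{7}$$
This holds for $l=0$ as well, because $|f|\le B$.

**2) Total regret.** By Lemma B.1, epoch $l$ has length
$$\mathrm{len}_l\le\sum_{j\le l}\big(2M_j2^{(l-j)/2}+p_{l,j}T_l\big)\lesssim T_l+\sum_{i\le l}2^{(l-i)/2}m_i.$$
The same bound holds for $\min\{T,\mathrm{len}_l\}$ with each $m_i$ replaced by $\min\{T,m_i\}$. Using (6) and (7),
$$\mathbb E[R(T)]\lesssim T2^{-L}+\sum_{l\le L}2^{-l}\Big(T_l+\sum_{i\le l}2^{(l-i)/2}\min\{T,m_i\}\Big)\lesssim T2^{-L}+\sum_{i\ge1}2^{-i}\min\{T,m_i\}.$$
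The last sum equals $\sum_{m\le T}\sum_{i\ge1:\,2^{-i}\le3b_m}2^{-i}$, which is at most $6\sum_{m\le T}b_m$.

**3) Users and communication.** The quantity inside the ceiling defining $n_{l,j}$ is at least one, so the ceiling at most doubles it. Since $\tau_{l,j}\ge2^{(l-j)/2}$,
$$\sum_{j\le l}\frac{s_{l,j}^2}{p_{l,j}^2}\le\sum_{j\le l}\Big(j^44^{-j}+\sigma^2(l-j+1)^42^{-(l-j)/2}\Big)\lesssim1.$$
Hence $\sum_{l,j}n_{l,j}\lesssim h_L\sum_{l\le L}4^l(L-l+1)\lesssim4^Lh_L$.

We also have $\tau_{l,j}\ge p_{l,j}T_l/M_j$, with $M_j\le15jm_j$ and $p_{l,j}\ge j^{-2}$. It follows that $h_js_{l,j}^2/p_{l,j}^2\lesssim3^{L-l}v_j$, and so
$$\sum_{l=j}^Ln_{l,j}\lesssim v_j\sum_{l\le L}4^l3^{L-l}(L-l+1)\lesssim4^Lv_j.$$
A user at level $j$ sends at most $15m_j$ integers. Summing over $j$ and applying Lemma B.2 proves the remaining claims. ∎

### C.2 Proof of (2)

Write $\Psi=\Psi(T,C)$. For a sufficiently large constant $c_*\ge3$, set
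$$\varepsilon=c_*\sqrt{h_J}\,\big(N^{-1/2}+J^4\Psi\big)+1/T.$$
If $\varepsilon>1/2$, play a fixed action and sample no users. The regret is at most $2BT\le4BT\varepsilon$.

Otherwise, run MRE with $L=\lfloor\log_2(1/\varepsilon)\rfloor\in[1,J]$. Theorem 5.1 gives the regret bound (2), so it remains to check the budget. The number of users is $O(h_J/\varepsilon^2)=O(N/c_*^2)$.

For $j\le L$, we have $b_{m_j}\ge2^{-j}/3\ge\varepsilon/3>\Psi$. So at $m=m_j$, the second entry of the minimum defining $\Psi$ must be at most $\Psi$. Consequently,
$$m_j(4^{-j}+m_j/T)\le9m_j(b_{m_j}^2+m_j/T)\le9C\Psi^2$$
when $C<\infty$. The expected number of bits is thus $O(\varepsilon^{-2}J^8h_JC\Psi^2)=O(C/c_*^2)$. Both budgets are met when $c_*$ is large enough. ∎

## Appendix D: Proof of the Lower Bound

Fix an algorithm with budget $(N,C)$. Its *transcript* consists of the agent's seed and all messages, and it determines the actions. Throughout this appendix, "regret" means expected regret for the worst admissible $f$.

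### D.1 The Cost of Few Users

The first bound is a standard two-point argument. The same pair of functions is used in [MS26].

**Lemma D.1.** If $x,x'\in\mathcal D$ and $\rho_0=\rho(x,x')>0$, the regret is $\gtrsim\rho_0\big(1+T/\sqrt{\min\{N,C\}}\big)$.

*Proof.* Let $f_\pm=\pm\theta(\varphi(x)-\varphi(x'))/\rho_0$, where $\theta\le B$. For any action, the two instantaneous regrets sum to $\max_{\mathcal D}f_+-\min_{\mathcal D}f_+\ge\theta\rho_0$. The law of the first action does not depend on $f$, so $\theta=B$ gives regret at least $B\rho_0/2$.

The expected number of messages is at most $n=\min\{N,C\}$. By data processing, each contributes at most $\|f_+-f_-\|_k^2/2=2\theta^2$ to the KL divergence between the transcript laws. Take $\theta=\min\{B,1/(4\sqrt n)\}$. The chain rule bounds the divergence by $1/8$, and Pinsker's inequality bounds the total variation distance by $1/4$. The two expected regrets then sum to at least $\frac34T\theta\rho_0$. ∎

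### D.2 Information in One Message

**Lemma D.2.** Under $\mathbb P_0$, let $Z_1,\dots,Z_m$ be independent standard Gaussians, and let $\Pi$ be a discrete random variable with entropy $\mathrm H(\Pi)$. Let $\mathbb P_i$ have density $\Lambda_i=e^{\mu_iZ_i-\mu_i^2/2}$ with respect to $\mathbb P_0$, where $0\le\mu_i\le\mu\le1/2$. Then the laws of $\Pi$ satisfy
$$\sum_{i=1}^m\mathrm{KL}(\mathbb P_0^\Pi\|\mathbb P_i^\Pi)\le32\mu^2\,\mathrm H(\Pi)+20m\,e^{-1/(16\mu^2)}.$$

*Proof.* All expectations are under $\mathbb P_0$. Fix $i$, and write $\Lambda=\Lambda_i$ and $r=\mathbb E[\Lambda\mid\Pi]$. Since $\mathbb Er=1$, the $i$-th divergence is $\mathbb E[r-1-\log r]$. Also,
$$\delta:=\mathbb P_0\big[\Lambda\notin[\tfrac12,2]\big]\le\mathbb P_0\big[|Z_i|>1/(2\mu)\big]\le2e^{-1/(8\mu^2)}.$$

For $r\ge1/4$, we have $r-1-\log r\le2(r-1)^2$. For $r<1/4$, Jensen's inequality gives $r-1-\log r\le\mathbb E[-\log\Lambda\mid\Pi]$. On the latter event, Markov's inequality gives $\mathbb P_0[\Lambda<1/2\mid\Pi]\ge1/2$, so the event has probability at most $2\delta$. Since $\mathbb E\log^2\Lambda\le1$, Cauchy–Schwarz yields
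$$\mathrm{KL}(\mathbb P_0^\Pi\|\mathbb P_i^\Pi)\le2\operatorname{Var}(r)+\sqrt{2\delta}.\tag{8}$$

Let $\Lambda'$ be $\Lambda$ clipped to $[1/2,2]$. Since $\mathbb E(\Lambda-1)^4\le e^{6\mu^2}+1\le9$, we have $\mathbb E(\Lambda-\Lambda')^2\le3\sqrt\delta$.

The variable $\Lambda'$ is a $2\mu$-Lipschitz function of $Z_i$. Gaussian concentration gives $\log\mathbb Ee^{t(\Lambda'-\mathbb E\Lambda')}\le2\mu^2t^2$ for all real $t$. The Donsker–Varadhan inequality then implies
$$\big(\mathbb E[\Lambda'\mid\Pi]-\mathbb E\Lambda'\big)^2\le8\mu^2\,\mathrm{KL}\big(\mathbb P_0^{Z_i\mid\Pi}\,\|\,\mathbb P_0^{Z_i}\big).$$
Thus $\operatorname{Var}(r)\le16\mu^2\,\mathrm I(Z_i;\Pi)+6\sqrt\delta$, where $\mathrm I$ denotes mutual information. Substitute this into (8) and sum over $i$. Independence of the $Z_i$ gives $\sum_i\mathrm I(Z_i;\Pi)\le\mathrm H(\Pi)$, which completes the proof. ∎

### D.3 The Cost of Few Rounds and Few Bits

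Call $\psi_1,\dots,\psi_m\in\mathcal H_k$ an *$(m,b)$-family on $\mathcal D$* if:

- each $\psi_i$ maps $\mathcal D$ into $[0,1]$ and attains the value $1$ there;
- the sets $V_i=\{x\in\mathcal D:\psi_i(x)>0\}$ are disjoint;
- $\|\sum_ia_i\psi_i\|_k\le\|a\|_2/b$ for all $a\in\mathbb R^m$.

**Lemma D.3.** Suppose that such a family exists and $m\le T$. Then the regret is at least $Bb(m-1)/2$. If also $16\le m\le C$, it is at least
$$\frac T4\min\Big\{Bb,\ \sqrt{\frac{2^{-9}m}{C\log(2m)}\Big(b^2+\frac{\sigma^2m}{8T}\Big)}\Big\}.\tag{9}$$

*Proof.* Let $P_0$ and $P_i$ be the transcript laws under $f=0$ and $f=\theta\psi_i$. These functions are admissible when $\theta\le Bb$. Under $P_i$, each round outside $V_i$ costs $\theta$.

**1) Searching.** Take $\theta=Bb$. Let $t_i$ be the number of rounds before the first visit to $V_i$, with $t_i=T$ if there is none. Messages sent before that visit have the same conditional laws under $P_0$ and $P_i$, so $t_i$ has the same law under both. Disjointness gives $\sum_it_i\ge0+1+\dots+(m-1)$. Averaging over $i$ proves the first claim.

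**2) Modified alternatives.** For (9), set
$$\bar n=\frac{8T}m,\qquad\mu^2=\frac{2^{-9}m}{C\log(2m)},\qquad\theta=\min\Big\{Bb,\ \mu\sqrt{b^2+\sigma^2/\bar n}\Big\}.$$
Since $x/\log(2x)$ increases for $x\ge2$ and $m\le C$, we have $\mu^2\le2^{-9}/\log(2C)$.

Define $\tilde P_i$ like $P_i$, except that users are drawn with mean zero in any phase that has more than $\bar n$ rounds in $V_i$. This is well defined because the actions of a phase are fixed before its messages. Let $\mathcal E_i$ be the set of complete transcripts with at most $\bar n$ rounds in $V_i$ in total. The modification never applies on $\mathcal E_i$, so
$$\tilde P_i(\mathcal E_i)=P_i(\mathcal E_i).\tag{10}$$

**3) One user.** By duality, the norm condition gives $b^2\sum_i\langle\psi_i,g\rangle_k^2\le\|g\|_k^2$ for all $g\in\mathcal H_k$. Hence $k(x,x')-b^2\sum_i\psi_i(x)\psi_i(x')$ is a positive semidefinite kernel. A user's bias can therefore be written as
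$$b\sum_i\chi_i\psi_i+g',$$
where the $\chi_i$ are independent standard Gaussians and $g'$ is an independent centered GP.

Condition on the transcript before her message. Her observations in the rounds spent in $V_i$, after subtracting $g'$, form a block. Let $a_i=(\psi_i(x_t))_t$, indexed by these rounds. Under $f=0$, the blocks are independent with laws $\mathcal N(0,b^2a_ia_i^\top+\sigma^2I)$. Under $f=\theta\psi_i$, the only change is that block $i$ has mean $\theta a_i$.

For a nonempty block, the likelihood ratio is thus $e^{\mu_iZ_i-\mu_i^2/2}$. Here $Z_i$ is a function of block $i$ that is standard Gaussian under $f=0$, and
$$\mu_i^2=\theta^2a_i^\top(b^2a_ia_i^\top+\sigma^2I)^{-1}a_i=\frac{\theta^2}{b^2+\sigma^2/\|a_i\|_2^2}.$$
If the block has at most $\bar n$ rounds, then $\|a_i\|_2^2\le\bar n$ and $\mu_i\le\mu$. If it is empty or has more than $\bar n$ rounds, her message has the same law under $P_0$ and $\tilde P_i$. So Lemma D.2 applies to her message.

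**4) The whole transcript.** The entropy of a prefix-free message is at most its expected length. Under $P_0$, the expected number of bits is at most $C$, and hence so is the expected number of messages. The chain rule gives
$$\frac1m\sum_i\mathrm{KL}(P_0\|\tilde P_i)\le\frac{32\mu^2C}m+20Ce^{-1/(16\mu^2)}\le\frac1{16}+20C(2C)^{-32}\le\frac18.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

At most $m/8$ of the sets $V_i$ can receive more than $\bar n$ rounds, so $\frac1m\sum_iP_0(\mathcal E_i)\ge7/8$. With (10), this gives $\frac1m\sum_iP_i(\mathcal E_i)\ge5/8$. On $\mathcal E_i$, the regret under $\theta\psi_i$ is at least $\theta(T-\bar n)\ge\theta T/2$. This proves (9). ∎

### D.4 Proof of (3)

Lemma D.1, applied to a pair at distance at least $\Delta/2$, gives $\mathcal R\gtrsim1+T/\sqrt{\min\{N,C\}}$.

If $b_m>0$, choose $\mathcal D$ with $m$ points and $K_{\mathcal D}\succeq(b_m/2)^2I$. The functions $\psi_i=\sum_{z\in\mathcal D}(K_{\mathcal D}^{-1})_{iz}\varphi(z)$ restrict to the indicators of the points of $\mathcal D$, and their Gram matrix is $K_{\mathcal D}^{-1}$. They form an $(m,b_m/2)$-family. Lemma D.3 gives $\mathcal R\gtrsim mb_m$ for $2\le m\le T$, and the case $m=1$ is covered by Lemma D.1.

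Let $\Psi_m$ be the $m$-th term in the supremum defining $\Psi$. For $C<\infty$, we check that $\mathcal R\gtrsim T\Psi_m/\sqrt J$ for every $m$.

- If $m<16$, then $\Psi_m\lesssim C^{-1/2}$, and Lemma D.1 suffices.
- If $16\le m\le\min\{T,C\}$, use (9).
- If $m>T$, then $T\Psi_m\le Tb_T\lesssim\mathcal R$.
- If $C<m\le T$, then $\Psi_m\le b_C=\Psi_C$, which is covered by the first two cases.

Each of the three terms in (3) is therefore $\lesssim\mathcal R$, and so is their sum. ∎

## Appendix E: Proofs of the Corollaries

### E.1 Proof of Corollary 5.3

Take $\mathcal X=\mathcal D$ and $h_j=h=1+\log|\mathcal D|$. Recall that $\gamma_T$ is the maximum of $\frac12\log\det(I+\sigma^{-2}K)$ over the kernel matrices $K$ of sequences of $T$ actions. For $m\le T$, take a set attaining $b_m$ and repeat each point $\lfloor T/m\rfloor$ times. This gives
$$\gamma_T\ge\frac m2\log\Big(1+\frac{b_m^2T}{2m\sigma^2}\Big).\tag{11}$$
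Since $b_m\le1$, it follows that $b_m^2\lesssim\gamma_T/m$. Hence $\gamma_T\gtrsim1$ and $\sum_{m\le T}b_m\lesssim\sqrt{\gamma_TT}$.

Let $\bar m=\lceil4\gamma_T\rceil$, $N=\lceil T^\alpha\rceil$, and $\varepsilon=c_*(\sqrt{h/N}+\sqrt{\bar m/T})$, with $c_*$ large. If $\varepsilon>1/2$, a fixed action suffices.

Otherwise $\bar m\le T$, and (11) gives $b_{\bar m}\le\sigma\sqrt{2\bar m/T}<\varepsilon/3$. For $L=\lfloor\log_2(1/\varepsilon)\rfloor$, we then have $m_L<\bar m$. By Theorem 5.1, MRE has the stated regret and samples at most $N$ users, each of whom sends $O(\gamma_T)$ integers. ∎

### E.2 Complexity of the Matérn and SE Kernels

We use two standard facts. The Matérn kernel has spectral density $\hat k(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$, and its RKHS norm on $\mathbb R^d$ is equivalent to the Sobolev norm of order $\nu+d/2$. Restriction to the cube does not increase the RKHS norm.

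**Lemma E.1.** On $[0,1]^d$, the Matérn kernel has $b_m\asymp m^{-\nu/d}$. The SE kernel has $b_m=O(m^{-\nu/d})$ for every fixed $\nu$. Both satisfy Assumption 4 with $h_j=O(j)$.

*Proof.* **Upper bound.** Fix an integer $r>\nu$, and let $q$ be the dimension of the space of polynomials of degree less than $r$. By the pigeonhole principle, any $m>q$ points include $q+1$ points $z_i$ in a cube of side $\eta\lesssim m^{-1/d}$. Choose a unit vector $a$ supported on these points that annihilates all such polynomials. Taylor's theorem gives $|\sum_ia_ie^{\mathrm i\omega\cdot z_i}|\lesssim\min\{1,(\eta|\omega|)^r\}$. Hence
$$a^\top Ka\lesssim\int\min\{1,(\eta|\omega|)^{2r}\}\,|\omega|^{-2\nu-d}\,d\omega\lesssim\eta^{2\nu}.$$

**Covering numbers.** With $t=\min\{\nu,1\}$,
$$\rho(x,x')^2=\int|e^{\mathrm i\omega\cdot(x-x')}-1|^2\,\hat k(\omega)\,d\omega\lesssim|x-x'|^t.$$
So $h_j=O(j)$ is admissible. The SE density is at most a constant times any Matérn density, so both arguments apply to the SE kernel too.

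**Lower bound.** Take $m$ points $z_i$ that are $\eta$-separated, where $\eta\asymp m^{-1/d}$ and $\eta\le1$. Let $\psi$ be smooth and supported in the open ball of radius $1/2$, with $0\le\psi\le1=\psi(0)$. Put $\psi_i=\psi((\cdot-z_i)/\eta)$.

The supports are disjoint, so $\|\sum_ia_i\psi_i\|_{H^r}^2\lesssim\eta^{d-2r}\|a\|_2^2$ for every fixed integer $r\ge0$. Hölder's inequality on the Fourier side extends this to real $r\ge0$. At $r=\nu+d/2$, we obtain an $(m,c\eta^\nu)$-family on every $\mathcal D$ containing the $z_i$. As in Step 3 of Lemma D.3, the kernel matrix of the $z_i$ is then at least $c^2\eta^{2\nu}I$. ∎

The grid in Remark 5.6 contains two opposite corners of the cube, and it contains suitably separated points for every $m\le T$. The argument of Appendix D.4 therefore applies to any $\mathcal D$ containing this grid, which proves the remark.

### E.3 Proof of Corollary 5.4

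**(a)** By Lemma E.1,
$$\Psi\asymp\sup_m m^{-\nu/d}\min\{1,\sqrt{m/C}\}+\sup_m\min\{m^{-\nu/d},\ m/\sqrt{CT}\}.$$
The first supremum is attained at $m=1$ or $m=C$, and equals $C^{-\min\{1/2,\nu/d\}}$. The second has order $(CT)^{-\nu/(2\nu+2d)}$, attained at $m\asymp(CT)^{d/(2\nu+2d)}$. Now apply Theorem 5.2.

The lower bounds in (b) and (c) follow from the first two terms of (3). For the upper bounds, we use Theorem 5.1 with
$$m_j\lesssim2^{jd/\nu},\qquad v_j\lesssim j^8(4^{-j}+m_j/T),\qquad\sum_{m\le T}b_m=O\big(T^{1-\min\{\alpha/2,\nu/d\}}\big).$$
The last estimate holds because $\alpha<2$.

**(b)** If $\alpha>2\nu/d$, choose $2^L\asymp T^{\nu/d}$. MRE then uses $O(L4^L)=o(N)$ users and has regret $O(T^{1-\nu/d})$.

If $\alpha<2\nu/d$, every $L$ with $4^L\le N$ satisfies
$$\sum_{j\le L}v_j\lesssim1+L^9N^{d/(2\nu)}/T=O(1).$$
Take the largest $L$ with $4^L\le cN$, for a sufficiently small constant $c$. This meets the user budget and gives regret $O(T^{1-\alpha/2})$.

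**(c)** For the SE kernel, apply Lemma E.1 with any $\nu>d\max\{1/2,\alpha\}$. For either kernel, every $L$ with $4^L\le N$ then satisfies
$$\sum_{j\le L}v_j\le\sum_{j\le L}m_jv_j\lesssim\sum_{j\ge1}j^82^{-j(2-d/\nu)}+L^9N^{d/\nu}/T=O(1).$$
Again take the largest $L$ with $4^L\le cN$, for a sufficiently small constant $c$. MRE uses at most $N$ users and at most $N$ expected bits, and its regret is $O(T^{1-\alpha/2})$. ∎
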